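\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title[The query complexity of separation number and treewidth]
{Property testing in graphical models: the query complexity of
separation number and treewidth}
\author{Claude}
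\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many entries of a covariance matrix must be read in
order to test whether the underlying graph has small separators. In a
generic Gaussian graphical model on $n$ variables, distinguishing
treewidth at most $k$ from treewidth at least $K$ takes
$$\frac{nk}{K}\Big(k+\frac{n}{K-k}\Big)$$
covariance queries, up to a factor $\cO(\log^2 n)$, for all
$1\le k<K\le n/2$. Nothing is assumed about degrees or connectivity.
The same formula holds for the separation number once $K/k$ and $n/K$
exceed a constant. For connected graphs of bounded degree and fixed
$k$, the complexity falls to $n/K$, up to logarithmic factors, so that
for large $K$ most variables are never observed. Up to a factor
$n^{o(1)}$, this last bound extends to generic Ising models and other
discrete graphical models, again using only pairwise covariances.
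\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes the conditional independences of a random
vector $X=(X_1,\ldots,X_n)$ by a graph $G=(V,E)$ with
$V=[n]=\{1,\ldots,n\}$. In the Gaussian case, the covariance matrix
$\Sigma$ of $X$ belongs to
$$
M(G)=\{\Sigma \mbox{ positive definite}:\ (\Sigma^{-1})_{uv}=0
\mbox{ for distinct non-adjacent }u,v\}.
$$
The cost of computing with such a model is governed by the treewidth
$\tw(G)$. A closely related parameter is the separation number
$\sn(G)$, the smallest $k$ such that every subgraph of $G$ has a
balanced separator with at most $k$ vertices. By \cite{DN},
\begin{equation}\label{eq:DN}
\sn(G)\;\le\;\tw(G)+1\;\le\;15\sn(G).
\end{equation}

When $n$ is very large, one would like to know whether these parameters
are small without forming $\Sigma$. Lugosi, Truszkowski, Velona and
Zwiernik \cite{LTVZ} introduced a model in which the entries of
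$\Sigma$ are queried one at a time. They showed that connected graphs of
bounded treewidth and bounded degree can be learned with
$n\,\mathrm{polylog}(n)$ queries. Devroye, Lugosi and Zwiernik
\cite{DLZ} then asked how many queries are needed to \emph{test} for a
small separation number. We answer this question up to logarithmic
factors.

\subsection*{Property testing:}
Testing structural features of a graphical model from samples is known
as combinatorial inference \cite{NLL}. In the query model, the general
test of \cite{DLZ} applies to connected graphs and distinguishes
$\sn(G)\le k$ from $\sn(G)>10k\log(n/k)$. It uses
$nk(k+\Delta)\,\mathrm{polylog}(n)$ queries, where $\Delta$ is the
maximum degree. A second test in \cite{DLZ} has a constant gap, but it
may be inconclusive. Both tests read every variable, and their
guarantees are comparable to those for learning the whole graph. A
single vertex of linear degree makes these guarantees trivial. In the
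other direction, it is observed in \cite{DLZ} that telling a star from
a star with one more edge takes $\Omega(n^2)$ queries.

This leaves open whether testing can be cheaper than learning, what is
possible in the presence of hubs, and how the answer depends on the gap
between the hypotheses. It also leaves open whether discrete models can
be tested beyond trees. Burova, Calvillo, Lugosi and Zwiernik
\cite{BCLZ} recently showed that, when $G$ is promised to be a tree,
parameters such as the diameter can be tested without reconstructing
it. Here there is no such promise. For integers $1\le k<K$ we test
\begin{equation}\label{eq:test}
H_0:\ \tw(G)\le k\qquad\mbox{against}\qquad H_1:\ \tw(G)\ge K.
\end{equation}

\subsection*{Computational budget:}
A test is a measurable randomized procedure that adaptively queries
exact entries of $\Sigma$. As in \cite{LTVZ,DLZ}, the matrix is assumed
to be generic, in the sense of Definition~\ref{def:faith}. Let
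$Q(n,k,K)$ be the smallest worst-case number of queries of a test whose
error probability is at most $1/3$ on every such matrix satisfying
$H_0$ or $H_1$. We count only queries. Our procedures contain exhaustive
searches, and we make no claim about their running time or about noisy
oracles.

\subsection*{Main contributions}
Our main result determines $Q$ for all gaps.

\begin{thm}[Theorems~\ref{th:upper} and~\ref{th:lower}]\label{th:main}
There are constants $c_1,c_2>0$ such that, for all $1\le k<K\le n/2$,
$$
c_1\,\frac{nk}{K}\Big(k+\frac{n}{K-k}\Big)\;\le\;Q(n,k,K)\;\le\;
c_2\,\frac{nk}{K}\Big(k+\frac{n}{K-k}\Big)\log^2 n .
$$
The upper bound is attained by a test that never rejects under $H_0$.
For $k\ge2$, the lower bound holds even if $G$ is known to be connected.
\end{thm}

Ignoring logarithmic factors, some special cases are as follows.
$$
\begin{array}{l|l}
\mbox{regime}&\mbox{queries}\\ \hline
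K=k+1&n^2\\
K=(1+\epsilon)k,\ \epsilon\le1&nk+n^2/(\epsilon k)\\
K\ge 2k&nk^2/K+n^2k/K^2\\
K\ge 2k,\ K=\Omega(n)&k^2
\end{array}
$$
Thus the star is an obstacle only for small gaps. Treewidth $\sqrt n$
can be told from treewidth $1.01\sqrt n$ with about $n^{3/2}$ queries,
however many hubs there are. The last line of the table holds without
logarithmic factors, so in that regime the complexity does not depend on
the dimension. By \eqref{eq:DN}, the third line is also the complexity
of testing $\sn(G)\le k$ against $\sn(G)\ge K$, whenever $k\ge2$ and
$30k\le K\le n/30$.

A bound on the degree makes the problem easier still.

\begin{thm}[Simplified version of Theorems~\ref{th:degree}
and~\ref{th:lowerdeg}]
If $G$ is known to be connected with maximum degree at most $\Delta$,
then \eqref{eq:test} can be tested with
$$\cO\Big(\frac{nk}{K}(k+\Delta)\log^3 n\Big)$$
queries. For fixed $k$, $\Delta\ge5$ and $K$ at most a small constant
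times $n$, the optimal number of queries is
$\frac nK\min\{\Delta,\frac nK\}$, up to logarithmic factors.
\end{thm}

For example, at bounded degree, about $\sqrt n$ queries distinguish
bounded treewidth from the treewidth of a square grid. The same
phenomenon occurs outside the Gaussian family.

\begin{thm}[Simplified version of Theorem~\ref{th:discrete}]
Fix $k$, and let $\Sigma$ be the covariance matrix of a generic Ising
model on a connected graph of maximum degree at most $\Delta$. There is
$c=c(k)$ such that, for $K\ge e^{c\sqrt{\log n}}$, problem
\eqref{eq:test} can be tested with
$\frac{n\Delta}{K}e^{c\sqrt{\log n}}$ covariance queries.
\end{thm}

Three ideas lead to Theorem~\ref{th:main}. For small gaps, we use the
conditional descent of \cite{LTVZ,DLZ}, but leave unexplored the small
components that share their boundary with many others. For large gaps,
we cannot afford to locate even one separator. We work inside a random
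sample of the variables, and use ranks to partition the sample by all
minimum cuts between two small sets at once. For the lower bound, we
hide one block of full rank among many blocks of nearly low rank, and
show that a test must both assemble and examine a constant fraction of
the blocks.

\subsection*{Notation}
We write $\Sigma_{A,B}$ for the submatrix with rows in $A$ and columns
in $B$, $G_C$ for the subgraph induced by $C$, and $G\setminus T$ for
$G_{V\setminus T}$. The set of vertices outside $Y$ with a neighbor in
$Y$ is $\partial Y$. We abbreviate $A\cup\{v\}$ and $A\setminus\{v\}$ to
$A+v$ and $A-v$. Logarithms are natural. Throughout,
$$s=k+1,\qquad g=K-k.$$

Section~\ref{sec:prelim} collects the facts we need about ranks and
separators. Sections~\ref{sec:small} and~\ref{sec:large} give the tests
for small and large gaps, and Section~\ref{sec:degree} treats bounded
degree. The lower bounds are in Section~\ref{sec:lower}, and discrete
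models are discussed in Section~\ref{sec:discrete}.

\section{Faithfulness and well-linked sets}\label{sec:prelim}

\subsection{Separation and rank}
A set $S$ \emph{separates} $A$ from $B$ if it meets every path from $A$
to $B$, including paths with a single vertex. It may intersect $A$ and
$B$. Let $\kappa(A,B)=\kappa_G(A,B)$ be the smallest size of such a set.

\begin{defn}\label{def:faith}
A matrix $\Sigma\in M(G)$ is \emph{strongly faithful} to $G$ if
$\rk\Sigma_{A,B}=\kappa(A,B)$ for all $A,B\subseteq V$.
\end{defn}

By \cite[Theorem~2.15]{STD}, this holds outside a proper algebraic
subset of $M(G)$, and hence almost everywhere. We assume strong
faithfulness until Section~\ref{sec:discrete}.

For $T\subseteq V$, let $\Sigma^{(T)}$ be the conditional covariance
matrix, with entries
$\Sigma_{uv}-\Sigma_{u,T}\Sigma_{T,T}^{-1}\Sigma_{T,v}$ for
$u,v\notin T$. By the rank formula for Schur complements, for
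$A,B\subseteq V\setminus T$,
\begin{equation}\label{eq:cond}
\rk\Sigma^{(T)}_{A,B}=\rk\Sigma_{A\cup T,B\cup T}-|T|
=\kappa_{G\setminus T}(A,B).
\end{equation}
In particular, $\Sigma^{(T)}_{uv}\ne0$ if and only if $u$ and $v$ lie in
the same component of $G\setminus T$.

\subsection{Witnesses for small and large treewidth}
The next two lemmas are classical; see \cite{RS2,Reed}. A
\emph{balanced split} of a list of $w$ vertices, possibly with
repetitions, is a division into two sublists of length at least $w/3$.
We denote their underlying sets by $A$ and $B$.

\begin{lem}\label{lem:split}
If $\tw(G)\le k$, every list of $w\ge2$ vertices has a balanced split
with $\kappa(A,B)\le s$.
\end{lem}
\begin{proof}
A tree decomposition of width at most $k$ has a bag $S$ such that each
component of $G\setminus S$ contains at most $w/2$ entries of the list.
Group the entries by component, each entry in $S$ forming its own group.
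If some group has at least $w/3$ entries, take it as the first sublist.
Otherwise add groups until there are at least $w/3$ entries. In both
cases the split is balanced and $S$ separates it.
\end{proof}

A set $Z$ is \emph{well linked} if $\kappa(A,B)\ge\min\{|A|,|B|\}$ for
all $A,B\subseteq Z$. Subsets of well-linked sets are well linked.

\begin{lem}\label{lem:linked}
Every graph $G$ has a well-linked set with more than $\tw(G)$ vertices.
\end{lem}
\begin{proof}
By \cite{ST}, there is a family of connected vertex sets, any two of
which intersect or are joined by an edge, whose smallest hitting set $Z$
has more than $\tw(G)$ elements. Suppose that $S$ separates
$A,B\subseteq Z$ and $|S|<\min\{|A|,|B|\}$. The members of the family
that avoid $S$ lie in one component of $G\setminus S$. This component
misses $A$ or $B$, say $A$. Then $(Z\setminus A)\cup S$ is a smaller
hitting set, a contradiction.
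\end{proof}

Like the long paths used in \cite{BCLZ}, this witness survives sampling.

\begin{lem}\label{lem:sample}
Let $\tw(G)\ge K\ge2z$, where $z\ge20$ is an integer. With probability
at least $0.99$, a uniformly random set of $\lceil 2zn/K\rceil$ vertices
contains a well-linked set of size $z$.
\end{lem}
\begin{proof}
The number of sampled elements of the set in Lemma~\ref{lem:linked} is
hypergeometric with mean at least $2z$. By the Chernoff bound, which
holds without replacement \cite{Hoe}, it is below $z$ with probability
at most $e^{-z/4}$.
\end{proof}

\section{Testing with a small gap}\label{sec:small}

The procedure of this section is recursive. The root call has $C=V$ and
$T=\emptyset$. Every other call receives a set $T$ and a component $C$
of $G\setminus T$, and the entries of $\Sigma_{C\cup T,T}$ are already
known. Thus an entry of $\Gamma=\Sigma^{(T)}_{C,C}$ costs one query. By
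\eqref{eq:cond}, $\Gamma$ is strongly faithful to $G_C$.

\subsection{Finding a balanced separator}
The root call sets $S=\emptyset$. Every other call computes $S$ by the
following step, which is due to \cite{LTVZ}.

\begin{enumerate}
\item[(S1)] Draw $w$ vertices independently and uniformly from $C$. If
no balanced split has $\rk\Gamma_{A,B}\le s$, reject $H_0$. Otherwise
fix such a split, and let $r$ be its rank. Starting from $S=\emptyset$,
go through all $v\in C$, and add $v$ to $S$ whenever
$\rk\Gamma_{(A\cup S)+v,(B\cup S)+v}=r$.
\end{enumerate}

The rank condition says that $S+v$ is contained in a separator of $A$
and $B$ of size $r$. The final set $S$ is maximal with this property, so
it is such a separator. It is not empty, because $G_C$ is connected. The
step costs $\cO(|C|(w+s))$ queries.

To choose $w$ we use two known facts. In any graph, the family of
components that arise by deleting at most $s$ vertices has {\sc vc}
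dimension $\cO(s)$ \cite{FM}. For a family of {\sc vc} dimension $d$, a
sample of size $\cO(d+\log(1/\delta))$ estimates the measures of all its
members within $1/12$, with probability at least $1-\delta$
\cite[Chapters~2--4]{DL}. A component of $G_C\setminus S$ misses $A$ or
$B$, so it contains at most two thirds of the sample. We may therefore
fix $w=\cO(s+\log n)$ so that, except with probability $n^{-3}$, all
components of $G_C\setminus S$ have at most $\frac34|C|$ vertices.

\subsection{Descending into some of the components}
Put $T'=T\cup S$. For $v\in C\setminus S$, the \emph{type} of $v$ is
$\partial Y$, where $Y$ is the component of $G\setminus T'$ containing
$v$. It can be found without finding $Y$. Indeed, for $t\in T'$, strong
faithfulness gives
$$
t\in\partial Y\quad\Longleftrightarrow\quad
\rk\Sigma_{(T'-t)+v,\,T'}=|T'|.
$$
Every call, including the root, continues as follows.

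\begin{enumerate}
\item[(S2)] Query $\Sigma_{C,S}$ and group $C\setminus S$ by type.
\item[(S3)] In each group, repeat the following
$p=s+\lceil4|C|\log(n)/g\rceil$ times, or until the group is empty.
Choose a uniformly random remaining vertex $u$. Find its component by
evaluating $\Sigma^{(T')}_{uv}$ for the remaining vertices $v$ of the
group. Extract this component from the group.
\item[(S4)] If this is not the root call and some extracted component
has more than $\frac34|C|$ vertices, abort and accept $H_0$. Otherwise
make a call with $T'$ and each extracted component.
\end{enumerate}

The components that are not extracted in (S3) are called
\emph{abandoned}. Suppose that the recursion finishes, and let $R$ be
the union of the sets $S$ over all calls. The components of
$G\setminus R$ are exactly the abandoned ones. Let $H$ be the graph
obtained from $G_R$ by turning $\partial Y$ into a clique for each
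abandoned $Y$. The test accepts $H_0$ if and only if $\tw(H)\le k$.

\begin{lem}\label{lem:H}
The queried entries determine $H$.
\end{lem}
\begin{proof}
Two vertices $u,v\in R$ are adjacent in $H$ if and only if
$R\setminus\{u,v\}$ does not separate them in $G$. By \eqref{eq:cond},
this is equivalent to $((\Sigma_{R,R})^{-1})_{uv}\ne0$. It is thus
enough to determine $\Sigma_{R,R}$.

Each vertex of $R$ belongs to the set $S$ of exactly one call. Say that
$u$ and $v$ are related if their calls are equal, or one is an ancestor
of the other. In that case $\Sigma_{uv}$ was queried in (S2). If they
are unrelated, the set $T'$ of their last common ancestor separates
them, and so $((\Sigma_{R,R})^{-1})_{uv}=0$.

These conditions have a unique positive definite solution, as in
covariance selection \cite{Dem}. Indeed, two solutions
$\Sigma_1,\Sigma_2$ satisfy
$$
0=\tr\big((\Sigma_1-\Sigma_2)(\Sigma_2^{-1}-\Sigma_1^{-1})\big)
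=\big\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\big\|_F^2,
$$
and hence coincide.
\end{proof}

The first part of the next lemma uses an observation of Bodlaender
\cite{Bod}, which was applied to Markov networks in \cite{KFP}.

\begin{lem}\label{lem:twH}
If $\tw(G)\le k$, then $\tw(H)\le k$. If $\tw(H)\le k$ and every
abandoned component has fewer than $g$ vertices, then $\tw(G)<K$.
\end{lem}
\begin{proof}
If $Y$ is abandoned, at least $k+1$ other components with boundary
$\partial Y$ were extracted in the same call. Hence any two vertices
$u,v\in\partial Y$ are joined by $k+2$ internally disjoint paths. In a
tree decomposition of $G$ of width at most $k$ they must share a bag.
Otherwise the intersection of two adjacent bags would separate them
while containing neither. Restricting all bags to $R$ therefore gives a
tree decomposition of $H$.

Conversely, in a tree decomposition of $H$ of width at most $k$, each
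clique $\partial Y$ lies in some bag. Attach to that bag a new bag
$Y\cup\partial Y$. This gives a tree decomposition of $G$ whose bags
have at most $(k+1)+(g-1)=K$ vertices.
\end{proof}

\begin{thm}\label{th:small}
For all $1\le k<K$, the test of this section uses
$$
\cO\Big(n\log(n)\Big(k+\log n+\frac{n}{K-k}\Big)\Big)
$$
queries. It never rejects under $H_0$, and it rejects with probability
at least $1-3/n^2$ under $H_1$.
\end{thm}
\begin{proof}
\textbf{Query complexity bound:} A call costs $\cO(|C|(w+p))$ queries.
The sets $C$ at depth $j\ge1$ are disjoint and have size at most
$(3/4)^{j-1}n$. So there are $\cO(\log n)$ levels, and level $j$ costs
$\cO\big(n(s+\log n)+(3/4)^{j}n^2\log(n)/g\big)$. Sum over $j$.

\textbf{Correctness:} Under $H_0$, Lemma~\ref{lem:split} applied to
$G_C$ shows that (S1) never rejects, and Lemma~\ref{lem:twH} shows that
the final decision is to accept.

There are at most $n+1$ calls, each aborting with probability at most
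$n^{-3}$. In a given call, a given component with at least $g$ vertices
is abandoned with probability at most $(1-g/|C|)^p\le n^{-4}$. Hence,
with probability at least $1-3/n^2$, there is no abort and no such
component is abandoned. On this event, under $H_1$, either (S1) rejects
or $\tw(H)>k$ by Lemma~\ref{lem:twH}.
\end{proof}

\begin{rem}
The test also estimates an unknown treewidth $t\ge1$ within a factor
$1+\epsilon$, for $1/n\le\epsilon\le1$. Use
$K=\lfloor(1+\epsilon)k\rfloor+1$, and start at
$k_0=\lceil\sqrt{n/\epsilon}\,\rceil$. Double $k$ after a rejection, or
halve it after an acceptance, until the answer changes or $k=1$. Then
use binary search. Up to constant factors, the $\cO(\log n)$ values
tried lie between $k_0$ and $t$. With high probability, the cost is
therefore $(nt+n^2/(\epsilon t))\,\mathrm{polylog}(n)$.
\end{rem}

\section{Testing with a large gap}\label{sec:large}

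In this section and the next, $K\le n$ and
\begin{equation}\label{eq:param}
\ell=\lceil10\log(6n/K)\rceil,\qquad z=1200s\ell,\qquad
m=\lceil2zn/K\rceil .
\end{equation}
Since $m\le3zn/K$ and $0.9^{\ell}<K/(6n)$, we have
\begin{equation}\label{eq:depth}
0.9^{\ell}m<z/2.
\end{equation}
When $K\ge2z$, the test draws a uniformly random set $O$ of $m$
vertices, and queries only entries of $\Sigma_{O,O}$. The separators of
$G$ will typically lie outside $O$, so we can neither find them nor
condition on them.

\subsection{Splitting along unobserved separators}
Let $C\subseteq V$, and let $A_0,B_0\subseteq C$ be disjoint sets of
size $r\ge0$ with $\rk\Sigma_{A_0,B_0}=r$. Define
$$
\cL=\{D:\ A_0\subseteq D\subseteq C\setminus B_0,\ \
\kappa(D,C\setminus D)=r\},\qquad C'=C\setminus(A_0\cup B_0).
$$
Two vertices of $C'$ are in the same \emph{class} if they belong to
exactly the same members of $\cL$. The following lemma rests on the
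lattice structure of minimum cuts \cite{PQ}, and on the way a
well-linked set orients small cuts, as a tangle does \cite{RS10}.

\begin{lem}\label{lem:classes}
\begin{enumerate}
\item[(i)] Distinct $u,v\in C'$ are in the same class if and only if
$$\rk\Sigma_{A_0+u,B_0+v}=\rk\Sigma_{A_0+v,B_0+u}=r+1.$$
\item[(ii)] If $Z\subseteq C$ is well linked and $|Z|>4r$, some class
contains all but at most $4r$ elements of $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) It suffices to show that $\kappa(A_0+u,B_0+v)=r$ if and only if some
$D\in\cL$ contains $u$ but not $v$. If such a $D$ exists, the equality
follows from the monotonicity of $\kappa$. Conversely, let $S$ separate
$A_0+u$ from $B_0+v$, with $|S|=r$. Let $D$ consist of $A_0+u$ and of
all vertices of $C$ that can be reached from $A_0+u$ by a path avoiding
$S$. Then $D$ is disjoint from $B_0+v$, and $S$ separates $D$ from
$C\setminus D$. Hence $D\in\cL$.

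(ii) Let $e_v$ be the standard basis of $\R^C$. The function
$$
\kappa(D,C\setminus D)=\rk\Sigma_{C\setminus D,D}
=\dim\mathrm{span}\{e_v,\Sigma_{C,v}:v\in D\}-|D|
$$
is submodular in $D$. It is at least $r$ when
$A_0\subseteq D\subseteq C\setminus B_0$. Consequently $\cL$ is closed
under unions and intersections.

Since $Z$ is well linked, every $D\in\cL$ is either \emph{light},
meaning $|Z\cap D|\le r$, or \emph{heavy}, meaning
$|Z\setminus D|\le r$. The intersection of two heavy sets contains more
than $r$ elements of $Z$, so it is heavy. Likewise, the union of two
light sets is light. Thus all but at most $2r$ elements of $Z$ lie in
every heavy set and in no light set. Those of them outside
$A_0\cup B_0$ are in one class.
\end{proof}

Once $\Sigma_{C,A_0\cup B_0}$ is known, part (i) decides whether $u$ and
$v$ are in the same class with the single query $\Sigma_{uv}$.

\subsection{Descending into classes}
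Let $w=500s+100\ell$, so that $w\le z/2$. The test calls the following
procedure on $C=O$, and accepts $H_0$ if no call rejects.

\begin{enumerate}
\item[(L1)] If $|C|<z/2$, return.
\item[(L2)] Draw a set $W$ of $w$ vertices from $C$ without replacement,
and query $\Sigma_{W,W}$. If no balanced split of $W$ has
$\rk\Sigma_{A,B}\le s$, reject $H_0$.
\item[(L3)] Otherwise fix such a split, of rank $r$. Choose
$A_0\subseteq A$ and $B_0\subseteq B$ of size $r$ with
$\rk\Sigma_{A_0,B_0}=r$. Query $\Sigma_{C,A_0\cup B_0}$.
\item[(L4)] Draw $\lceil2|C|\log(100\ell)/z\rceil$ independent uniform
vertices of $C'$, and compute their classes. Call the procedure on each
distinct class so found that has at most $0.9|C|$ elements.
\end{enumerate}

\begin{lem}\label{lem:balance}
The probability that a call reaches (L3) and some class has more than
$0.9|C|$ elements is at most $1/(100\ell)$.
\end{lem}
\begin{proof}
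If $u\in A\setminus A_0$ and $v\in B\setminus B_0$, then
$\rk\Sigma_{A_0+u,B_0+v}=r$. By Lemma~\ref{lem:classes}(i), no class
meets both $A$ and $B$. So every class misses at least
$w/3-s\ge0.3w$ vertices of $W\cap C'$.

Now view $W$ as an ordered sample. Fix two disjoint sets of $r\le s$
positions, and condition on the sets $A_0,B_0$ drawn there. If
$\rk\Sigma_{A_0,B_0}=r$, these sets determine the classes, and at most
one class $Y$ has more than $0.9|C|$ elements. The other positions form
a uniform sample from $C'$, in which the expected number of vertices
outside $Y$ is at most $0.1w$. By Hoeffding's inequality \cite{Hoe},
this number reaches $0.3w$ with probability at most $e^{-0.08w}$.

The number of choices of positions is at most $(ew/s)^{2s}$, which is at
most $e^{0.03w}$ because $w\ge500s$. The total probability is at most
$e^{-0.05w}\le e^{-5\ell}\le1/(100\ell)$.
\end{proof}

\begin{prop}\label{prop:large}
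If $K\ge2z$, the test of this section uses
$$
\cO\Big(\frac{nk}{K}\Big(k+\frac nK\Big)\log^2\frac{2n}{K}\Big)
$$
queries. It never rejects under $H_0$, and it rejects with probability
at least $0.97$ under $H_1$.
\end{prop}
\begin{proof}
\textbf{Query complexity bound:} A call that passes (L1) has
$w\le|C|$, and so costs $\cO(|C|w+|C|^2\log(\ell)/z)$ queries. The sets
at depth $j$ are disjoint and have size at most $0.9^jm$. By
\eqref{eq:depth}, no query is made at depth $\ell$. The total is
$\cO(mw\ell+m^2\log(\ell)/z)$. The claim follows from
$m=\cO(k\ell n/K)$, $m/z=\cO(n/K)$ and $w=\cO(k+n/K)$.

\textbf{Correctness:} Under $H_0$, apply Lemma~\ref{lem:split}. Under
$H_1$, with probability at least $0.99$, the set $O$ contains a
well-linked set $Z$ of size $z$. Consider a call at depth $j<\ell$ whose
set contains at least $z-4sj$ elements of $Z$. It passes (L1). If it
does not reject, Lemma~\ref{lem:classes}(ii) gives a class with at least
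$z-4s(j+1)\ge z/2$ elements of $Z$. This class is too large with
probability at most $1/(100\ell)$, by Lemma~\ref{lem:balance}. It is
missed in (L4) with probability at most $1/(100\ell)$. Otherwise it is
the set of a call at depth $j+1$.

Follow this one branch from the root. Outside an event of probability
$0.03$, either the test rejects, or some set at depth $\ell$ has at
least $z/2$ elements. The latter contradicts \eqref{eq:depth}.
\end{proof}

\begin{thm}\label{th:upper}
For $1\le k<K\le n/2$,
$$Q(n,k,K)=\cO\Big(\frac{nk}{K}\Big(k+\frac{n}{K-k}\Big)\log^2n\Big),$$
and the bound is attained by a test that never rejects under $H_0$.
\end{thm}
\begin{proof}
If $K\ge2z$, use Proposition~\ref{prop:large}. Otherwise
$K=\cO(k\log n)$, and we use Theorem~\ref{th:small}. In this case
$n=\cO(\frac{nk}{K}\log n)$. Moreover, the term $\log n$ in the sum is
absorbed, since $k+n/g\ge2\sqrt{kn/K}=\Omega(\sqrt{n/\log n})$.
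\end{proof}

\section{Testing graphs of bounded degree}\label{sec:degree}

Suppose now that $G$ is connected with maximum degree at most $\Delta$,
where $\Delta$ is known. We replace the many classes of
Section~\ref{sec:large} by a single balanced cut.

For $B\subseteq C$, a \emph{$B$-flat of order $r$} is a set
$F=\{v\in C:\Sigma_{v,B}\in U\}$, where $U$ is an $r$-dimensional space
spanned by some rows of $\Sigma_{C,B}$. For $T\subseteq V$, let
$\sh(T,B)$ be the set of vertices of $C$ that $T$ separates from $B$.

\begin{lem}\label{lem:flat}
Every $B$-flat $F$ of order $r$ equals $\sh(T,B)$ for some $T$ with
$|T|=r$. Moreover, $\kappa(F,C\setminus F)\le r$.
\end{lem}
\begin{proof}
Since $\rk\Sigma_{F,B}=r$, we have $F\subseteq\sh(T,B)$ for some $T$ of
size $r$. The rows indexed by $\sh(T,B)$ span a space of dimension at
most $r$ that contains $U$, so equality holds. Every vertex of
$C\setminus F$ has a path to $B$ that avoids $T$. Hence $T$ separates
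$F$ from $C\setminus F$.
\end{proof}

\begin{lem}\label{lem:balflat}
Suppose that $\tw(G)\le k$ and $|C|\ge10$. Let $W$ be the set of
vertices obtained in $w=\lceil10((2s+3)\log(n+1)+\Delta)\rceil$
independent uniform draws from $C$. With probability at least
$1-n^{-2}$, there are $B\subseteq W$ and a $B$-flat $F$ of order at most
$2s$ with $0.1|C|\le|F|\le0.9|C|$.
\end{lem}
\begin{proof}
Consider all unions of components of $G\setminus T$ that are adjacent to
one common vertex $t\in T$, where $|T|\le2s$. There are at most
$(n+1)^{2s+1}2^{\Delta}$ such unions. With probability at least
$1-n^{-2}$, the sample meets each union that contains at least $0.1|C|$
vertices of $C$. Assume that it does.

Suppose first that some $W$-flat of order at most $2s$ has at least
$0.1|C|$ elements. Choose one, $F=\sh(T,W)$, of smallest order $r=|T|$.
Since $G$ is connected, no row is zero, and so $r\ge1$. Fix $t\in T$.
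The set $\sh(T-t,W)$ lies in a flat of smaller order, and thus has fewer
than $0.1|C|$ elements. Every other vertex of $F-t$ lies in a component
of $G\setminus T$ that is adjacent to $t$ and disjoint from $W$. These
components contain fewer than $0.1|C|$ vertices of $C$ in total. Hence
$|F|\le0.2|C|+1$, and $F$ is as required.

Otherwise, $|\sh(T,W)|<0.1|C|$ whenever $|T|\le2s$. By
Lemma~\ref{lem:split}, $C$ has a balanced split $C_1,C_2$ that is
separated by a set $S$ with $|S|\le s$. Let $B=W\cap C_2$, and let
$F=\sh(T,B)$ be the $B$-flat spanned by the rows indexed by $C_1$. Here
$|T|\le s$. We have
$C_1\subseteq F\subseteq C_1\cup\sh(S\cup T,W)$, and therefore
$|C|/3\le|F|\le(2/3+0.1)|C|$.
\end{proof}

\begin{thm}\label{th:degree}
Let $G$ be connected with maximum degree at most $\Delta$, and let
$1\le k<K\le n/2$. There is a test for \eqref{eq:test} with error
probability at most $1/3$ that uses
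$\cO\big(\frac{nk}{K}(k+\Delta)\log^3n\big)$ queries.
\end{thm}
\begin{proof}
Suppose that $K\ge2z$, and start with $C=O$. A call returns if
$|C|<z/2$. Otherwise it draws $W$, queries $\Sigma_{C,W}$, and searches
for a flat $F$ as in Lemma~\ref{lem:balflat}. It rejects if there is
none, and otherwise makes calls on $F$ and $C\setminus F$. By
\eqref{eq:depth}, the cost is at most $mw\ell$, which is within the
claimed bound.

At most $n$ calls draw a sample, so under $H_0$ the test rejects with
probability at most $1/n$. Under $H_1$, suppose that $O$ contains a
well-linked set $Z$ of size $z$. By Lemma~\ref{lem:flat}, one of $F$ and
$C\setminus F$ contains all but at most $2s$ elements of $Z\cap C$. If
no call rejected, some set at depth $\ell$ would have at least
$z-2s\ell\ge z/2$ elements, contrary to \eqref{eq:depth}.

If $K<2z$, use the test of Section~\ref{sec:small}. Each group in (S3)
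now contains at most $\Delta$ components, so the cost is
$\cO(n(k+\Delta+\log n)\log n)$. This suffices, because
$K=\cO(k\log n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Finding vertices with equal labels}
We begin with a version of the standard lower bound for clustering by
pairwise comparisons; compare \cite{MS,BG}. Items have independent
uniform labels in $[N]$. A randomized player adaptively asks whether two
items have the same label. A \emph{cluster} is a component of the graph
of positive answers. At any time, the player may choose an item and have
its label, and all items with that label, \emph{disclosed}. The game
ends at the latest when $\lceil N/4\rceil$ labels have been disclosed. A
\emph{merge} is a positive answer for two undisclosed items in different
clusters.

\begin{lem}\label{lem:game}
With at most $q$ comparisons, the expected number of merges is at most
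$10q/N$.
\end{lem}
\begin{proof}
Call a cluster \emph{busy} if its items have appeared in comparisons at
least $N/4$ times in total. Given the past, the labels of the
undisclosed clusters are uniform among the assignments of undisclosed
labels that respect the negative answers. If we also condition on the
labels of all other clusters, the label of a cluster that is not busy is
uniform on more than $N/2$ values. So a comparison involving such a
cluster is a merge with probability at most $2/N$.

The clusters that become busy without containing an earlier busy cluster
are disjoint, so there are at most $2q/(N/4)$ of them. A merge of two
busy clusters reduces the number of busy clusters by one. Hence there
are at most $8q/N$ merges of this kind.
\end{proof}

\subsection{Hiding one block of full rank}
Let $k\le n/2$ and $k<K<n$. Put
$$
r=\Big\lceil\frac{\min\{k,g\}}2\Big\rceil,\quad h=k-r,\quad b=g+r+1,\quad
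N=\max\Big\{1,\Big\lfloor\frac{n-h}{100b}\Big\rfloor\Big\}.
$$
Since $b\le3g$, we have $N\ge n/(1200g)$. Fix a set $U$ of $h$ hubs,
each adjacent to all other vertices. Give the vertices of
$V'=V\setminus U$ independent uniform labels in $[N]$. The label classes
are called \emph{blocks}. Let $\Sigma_{U,U}$ be a nonsingular Wishart
matrix, let $L$ have independent standard normal entries, and set
$$
\Sigma_{V',U}=L\Sigma_{U,U},\qquad
\Sigma_{V',V'}=L\Sigma_{U,U}L^{\top}+\Gamma .
$$
Here $\Gamma=\Sigma^{(U)}$ is block diagonal, and its blocks $\Gamma^Y$
are independent given the labels. To define them, take independent
standard normal vectors $a_u\in\R^r$, their Gram matrix
$\Gamma_*^Y=(\langle a_u,a_v\rangle)_{u,v\in Y}$, and a small $\eta>0$.

Under the law $\P_0$, every block is
$\Gamma^Y=\Gamma^Y_*+\eta\,\mathrm{diag}(d_u)$. We take $d_u=0$ for the
first $\min\{r,|Y|\}$ vertices of $Y$, called its core. The other $d_u$
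are independent and uniform on $(0,1)$. In the graph of $\Gamma^Y$ the
core is a clique, and every other vertex is adjacent exactly to the
core. Hence $\tw(G)\le h+r=k$.

Under the law $\P_1$, we change the block with one uniformly chosen
label $I$ to $\Gamma^Y=\Gamma^Y_*+\eta\,\Xi$, where $\Xi$ is an
independent nonsingular Wishart matrix. This block is a clique. It has
at least $b$ vertices with probability at least $0.99$. For $N=1$ this
is certain, and for $N>1$ it follows from Chebyshev's inequality. In
that case $\tw(G)\ge h+b-1=K$.

Under both laws, $\Sigma$ has a density on $M(G)$, given the labels and
$I$. Indeed, $(\Sigma_{U,U},L,\Gamma)$ parametrizes $M(G)$. A block of
the first kind is parametrized by the covariance matrix of its core, the
regression coefficients on the core, and the residual variances, and
these have a joint density. So $\Sigma$ is almost surely strongly
faithful. If $k\ge2$, then $h\ge1$ and $G$ is connected.

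Call a graph $F$ on $Y$ \emph{thin} if it has no nonempty subgraph of
minimum degree at least $r$. The next lemma is a probabilistic form of a
known criterion for the algebraic independence of entries of a Gram
matrix; see \cite{GS}.

\begin{lem}\label{lem:thin}
Let $F$ be thin, and consider the entries indexed by the diagonal and
the edges of $F$. For either kind of block, the total variation distance
between the laws of these entries in $\Gamma^Y$ and in $\Gamma^Y_*$
tends to zero as $\eta\to0$.
\end{lem}
\begin{proof}
Order $Y$ so that each vertex has at most $r-1$ earlier neighbors in
$F$. Condition on the vectors that precede $a_u$. Those of the earlier
neighbors of $u$ are almost surely linearly independent, and span a
proper subspace of $\R^r$. So their inner products with $a_u$, together
with $\|a_u\|^2$, have a joint density. By induction, the chosen entries
of $\Gamma^Y_*$ have a joint density. Those of $\Gamma^Y$ are obtained
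by adding $\eta$ times an independent vector. The claim follows from the
continuity of translation in $L^1$ and dominated convergence.
\end{proof}

\begin{prop}\label{prop:lower}
With the notation above,
$Q(n,k,K)\ge\max\{0.15\,r^2N,\ rN^2/600\}$.
\end{prop}
\begin{proof}
Fix a test with $q$ queries and error probability at most $1/3$. Give it
$\Sigma_{U,U}$, $L$ and the diagonal of $\Gamma$ for free. Its queries
are then off-diagonal entries of $\Gamma$. We have
$\P_1(\mathrm{reject})-\P_0(\mathrm{reject})\ge0.99\cdot\frac23-\frac13
>0.32$. Say that a query \emph{opens} a block $Y$ if it is the first
query after which the graph of queried pairs inside $Y$ is not thin.

\textbf{Modifying the oracle:} For each of the two laws, define a
modified oracle. It reports zero for pairs in different blocks. It
reports the diagonal, and the entries of unopened blocks, from the Gram
matrix of auxiliary independent standard normal vectors in $\R^r$. When
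a query opens $Y$, it draws $\Gamma^Y$ from its true conditional law,
given the entries of $Y$ reported so far. It answers this query, and all
later ones inside $Y$, from that matrix. The conditional laws are
defined arbitrarily on null sets.

We claim that, as $\eta\to0$, the change in the law of the transcript
tends to zero in total variation. Condition on the labels and on $I$,
and modify one block $Y$ at a time. Fix all randomness outside this
block. Let $F$ be the graph of pairs answered inside $Y$ before it is
opened, or by the end if it is never opened. For a fixed thin graph
$F_0$, the event $F=F_0$ is determined by the diagonal of the block and
its entries on $F_0$. So is the transcript up to that moment. After that
moment, the two oracles continue with the same conditional law. The
change is therefore at most the sum over $F_0$ of the distances in
Lemma~\ref{lem:thin}. There are finitely many pairs $(Y,F_0)$, and the
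claim follows. Fix $\eta$ so that both rejection probabilities change by
at most $0.01$.

\textbf{Many blocks must be opened:} Let $J$ be the number of blocks
opened under the modified null oracle. The two modified oracles can be
coupled to agree until block $I$ is opened. Under the null oracle, $I$
is uniform and independent of everything else. Hence $\E J\ge0.3N$. An
opened block contains at least $r(r+1)/2$ queried pairs, which gives
$q\ge0.15\,r^2N$.

\textbf{Opening a block requires many merges:} A player of the game in
Lemma~\ref{lem:game} can simulate the modified null oracle. The player
draws the auxiliary vectors privately, makes one comparison per query,
and has a block disclosed when it is opened. At that moment the block
contains a cluster with at least $r+1$ items, so it accounts for at
least $r$ merges. Since $J\le N$ and $\E J\ge0.3N$, we have
$J\ge N/4$ with probability at least $1/15$. Thus
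$10q/N\ge rN/60$.
\end{proof}

\begin{thm}\label{th:lower}
For $1\le k<K\le n/2$,
$$Q(n,k,K)=\Omega\Big(\frac{nk}{K}\Big(k+\frac{n}{K-k}\Big)\Big).$$
For $k\ge2$ this holds even for connected graphs.
\end{thm}
\begin{proof}
Proposition~\ref{prop:lower} gives
$Q(n,k,K)=\Omega\big(\frac{nr}{g}(r+\frac ng)\big)$. If $g\ge k$, then
$r\ge k/2$ and $g\le K$, and the claim follows. If $g<k$, then
$r\ge g/2$, which gives $\Omega(n^2/g)$. In this case $K<2k<n$, so
Proposition~\ref{prop:lower} also gives
$Q(n,k,K)\ge Q(n,k,2k)=\Omega(nk)$.
\end{proof}

\subsection{Bounded degree}
By the existence of cubic expanders, there is a constant
$0<\alpha\le1$ such that, for every $K\ge2$ and $b\ge K/\alpha$, some
graph on $b$ vertices has maximum degree at most $3$ and treewidth at
least $K$ \cite{GM}.

\begin{thm}\label{th:lowerdeg}
Let $\Delta\ge5$ and $1\le k<K\le\alpha n/1000$. On connected graphs of
maximum degree at most $\Delta$, every test for \eqref{eq:test} with
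error probability at most $1/3$ uses
$\Omega\big(\frac nK\min\{\Delta,\frac nK\}\big)$ queries.
\end{thm}
\begin{proof}
Let $\Lambda=\lfloor\alpha n/(1000K)\rfloor$,
$N=\min\{\Delta-2,\Lambda\}$ and $h=\lfloor\Lambda/N\rfloor$. Place $h$
hubs on a path, with a covariance matrix drawn from a density on that
path model. Divide the other vertices evenly among the hubs. Give each
such vertex $u$, independently, a uniform label in $[N]$, a variance
uniform on $(1,2)$, and a correlation $\rho_u$ with its hub uniform on
$(0,1)$. The vertices with the same hub and label form a \emph{leg}: a
path attached to the hub, in decreasing order of $\rho_u$.

This defines a Gaussian tree model, which is almost surely strongly
faithful. Two vertices of one leg have correlation
$\min\{\rho_u,\rho_v\}/\max\{\rho_u,\rho_v\}$. The variances, and all
covariances between vertices not in a common leg, are given by formulas
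that do not involve the labels. So a player in Lemma~\ref{lem:game} can
answer each query with at most one comparison, made between vertices of
the same hub, and with no disclosures.

By Chebyshev's inequality, each leg has at least $K/\alpha$ vertices
with probability at least $0.99$. For such a leg, let $G'$ be the tree
with a graph of maximum degree $3$ and treewidth at least $K$ added on
the leg. The maximum degree of $G'$ is at most $\Delta$. Consider the
map on $M(G')$ that records the covariance matrix of the hubs, the
variances, and the $\rho_u$. Its restriction to the tree model is a
local diffeomorphism at our instances, so the map is a submersion there.
By Fubini's theorem, almost every instance has the same image as some
matrix that is strongly faithful to $G'$.

The hub separates the leg from the rest of the graph, so these two
matrices differ only on pairs of distinct vertices of the leg. The test
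must query such a pair with probability at least $1/3$. The first such
query in each leg is a merge. Hence a test with $q$ queries satisfies
$10q/N\ge0.33\,hN\ge0.33\,\Lambda/2$.
\end{proof}

\section{Non-Gaussian case}\label{sec:discrete}

Let each $X_v$ take at most $\nu$ real values, where $\nu\ge2$, and let
$X$ satisfy the global Markov property with respect to $G$. If $S$
separates $u$ from $v$, then
$\cov(X_u,X_v)=\cov(\E[X_u|X_S],\E[X_v|X_S])$. The centered functions of
$X_S$ form a space of dimension at most $\nu^{|S|}-1$. This proves the
second inequality in
\begin{equation}\label{eq:sandwich}
\kappa(A,B)\;\le\;\rk\Sigma_{A,B}\;\le\;\nu^{\kappa(A,B)}-1
\qquad\mbox{for all }A,B\subseteq V.
\end{equation}
We call $X$ \emph{rank faithful} if the first inequality holds as well.

Almost every Ising model on $G$ is rank faithful, with no restriction on
temperature or signs. To see this, take $\kappa(A,B)$ disjoint paths
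from $A$ to $B$. Give their edges nonzero couplings, and set all other
parameters to zero. The submatrix of $\Sigma$ indexed by the endpoints
is then diagonal and nonsingular. Its determinant is analytic in the
parameters, and so vanishes only on a null set.

Under \eqref{eq:sandwich}, a flat may cut a well-linked set in half, so
the earlier arguments fail. We use instead that a chain of subspaces
cannot divide a set of vectors of small rank into many pieces.

\subsection{Splitting by a chain of subspaces}
Assume that $G$ is connected with maximum degree at most $\Delta$. In
place of \eqref{eq:param}, set
\begin{gather*}
\rho=\nu^{s},\quad R=\nu^{7\rho},\quad
d=\lceil e^{\sqrt{\log n}}\rceil,\quad
\ell=\lceil\sqrt{\log n}\,\rceil,\quad z=7\rho R^{\ell},\\
x=4d\rho,\qquad
w=\big\lceil2d\big(x(\Delta+\log(n+1))+2\log n\big)\big\rceil .
\end{gather*}
The test starts with a uniformly random set $C$ of
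$m=\lceil2zn/K\rceil$ vertices, and accepts if no call rejects.

\begin{enumerate}
\item[(D1)] If $|C|\le w$, let $W=C$. Otherwise let $W$ be the set
obtained in $w$ independent uniform draws from $C$. Query
$\Sigma_{C,W}$, and write $y_v=\Sigma_{v,W}$.
\item[(D2)] Reject if $W$ has a subset of size $7\rho$ all of whose
balanced splits satisfy $\rk\Sigma_{A,B}>\rho$. Otherwise, return if
$|C|\le w$.
\item[(D3)] Search for subspaces
$U_0\subseteq\cdots\subseteq U_t=\R^W$ such that each of the
\emph{layers} $C_0=\{v\in C:y_v\in U_0\}$ and
$C_i=\{v\in C:y_v\in U_i\setminus U_{i-1}\}$ has at most $|C|/d$
elements. Reject if there are none. Otherwise make a call on each
nonempty layer.
\end{enumerate}

The search in (D3) is finite, since $U_0,\ldots,U_{t-1}$ may be taken to
be distinct and spanned by rows.

\begin{lem}\label{lem:chain}
If $X$ is rank faithful, $\tw(G)\le k$ and $|C|>w$, then the chain in
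(D3) exists with probability at least $1-n^{-2}$.
\end{lem}
\begin{proof}
Root a tree decomposition of width at most $k$. Hang each $v\in C$ as a
marked leaf below a bag containing it, and duplicate bags so that every
node has at most two children. Each edge of this tree divides $C$ into
two sides that are separated in $G$ by at most $s$ vertices. By
\eqref{eq:sandwich}, the covariance matrix between the two sides has
rank at most $\rho$.

Repeatedly cut off a lowest subtree with more than $|C|/(2d)$ remaining
marked leaves. This cuts at most $2d$ edges, and partitions $C$ into
sets $P_1,\ldots,P_t$ of size at most $|C|/d$. The set $C\setminus P_i$
is the union of the far sides of the cut edges incident to the $i$th
piece. Each cut edge is incident to two pieces, so
$\sum_i\rk\Sigma_{C\setminus P_i,P_i}\le4d\rho=x$.

Let $L_i\subseteq\R^{W\cap P_i}$ be the row space of
$\Sigma_{C\setminus P_i,W\cap P_i}$, and define
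$$
U_i=\bigoplus_{j\le i}\R^{W\cap P_j}\ \oplus\ \bigoplus_{j>i}L_j .
$$
If $v\notin P_i$ and $y_v\in U_i$, then $y_v\in U_{i-1}$. Thus
$C_i\subseteq P_i$ for $i\ge1$.

It remains to bound $|C_0|$. We have $\kappa(C_0,W)\le\dim U_0\le x$. So
for some $T$ with $|T|\le x$, the set $C_0\setminus T$ lies in a union
of components of $G\setminus T$ that avoids $W$. Since $G$ is connected,
there are at most $(n+1)^x2^{x\Delta}$ unions of components arising from
such sets $T$. By the choice of $w$, with probability at least
$1-n^{-2}$, the sample meets each one that contains at least $|C|/(2d)$
vertices of $C$. In that case $|C_0|\le x+|C|/(2d)\le|C|/d$, because
$|C|>w\ge2dx$.
\end{proof}

\begin{lem}\label{lem:fewlayers}
Let $X$ be rank faithful and let $Z\subseteq C$ be well linked. If (D2)
does not reject, then $\kappa(Z,W)<7\rho$, and $Z$ meets at most $R$
layers of any chain.
\end{lem}
\begin{proof}
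Suppose that $\kappa(Z,W)\ge7\rho$. By Menger's theorem, there are
$7\rho$ disjoint paths from $W$ to $Z$. Their endpoints in $W$ have a
balanced split with $\kappa(A,B)\le\rk\Sigma_{A,B}\le\rho$, since (D2)
does not reject. Let $S$ be a smallest separator of $A$ and $B$. At
least $7\rho/3-\rho>\rho$ of the paths from $A$ avoid $S$, and the same
holds for $B$. The two sets of endpoints of these paths in $Z$ are
separated by $S$. This is impossible, because $Z$ is well linked.

By \eqref{eq:sandwich}, the rows indexed by $Z$ therefore span a space
of dimension at most $R-1$. Rows from distinct layers other than $C_0$
are linearly independent, and the second claim follows.
\end{proof}

\begin{thm}\label{th:discrete}
For all $k$ and $\nu$ there is a constant $c$ with the following
property. Let $X$ be rank faithful and globally Markov with respect to a
connected graph of maximum degree at most $\Delta$, and let each $X_v$
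take at most $\nu$ values. If $e^{c\sqrt{\log n}}\le K\le n$, the test
of this section decides \eqref{eq:test} with error probability at most
$1/3$, using at most
$$\frac{n\Delta}{K}\,e^{c\sqrt{\log n}}$$
covariance queries.
\end{thm}
\begin{proof}
Take $c$ large enough that $K\ge2z$.

\textbf{Query complexity bound:} Since $d^{\ell}\ge n$, the depth of the
recursion is at most $\ell$. Each level costs at most $mw$ queries. Both
$z$ and $w/\Delta$ are $e^{\cO(\sqrt{\log n})}$, with constants
depending only on $k$ and $\nu$.

\textbf{Correctness:} Under $H_0$, step (D2) never rejects, by
Lemma~\ref{lem:split} and \eqref{eq:sandwich}. At most $n$ calls reach
(D3). By Lemma~\ref{lem:chain}, the test rejects with probability at
most $1/n$.

Under $H_1$, with probability at least $0.99$, the initial set contains
a well-linked set $Z$ of size $z$. Suppose that no call rejects. At each
step, follow the layer with the most elements of $Z$. By
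Lemma~\ref{lem:fewlayers}, we reach a call with $W=C$ and
$|Z\cap C|\ge z/R^{\ell}=7\rho$. In this call
$\kappa(Z\cap C,W)\ge7\rho$, which contradicts the same lemma.
\end{proof}

\begin{rem}
The factor $n/K$ is necessary for Ising models with external fields,
when $\Delta\ge5$ and $K\le\alpha n/1000$. Take a path of
$\Omega(n/K)$ hubs, each carrying one leg with at least $K/\alpha$
vertices. Summing out a leg changes only the field at its hub, whatever
the edges inside the leg are. So, by Fubini's theorem, for almost every
model on this tree and every leg, some rank-faithful model has an
expander on that leg and the same law outside it. A test must touch each
leg with probability at least $1/3$, and a query touches at most two
legs.
\end{rem}

\end{document}
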